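# Memoryless column generation for monotone problems: derivation and polynomial iteration bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** Column generation can be exponentially slow, and the established remedies stabilize or replace its master problem. We show that it suffices to change the columns. The setting is a monotone variational inequality, which includes convex programs and convex–concave saddle-point problems, over a convex body in $\mathbb{R}^n$ with a $\nu$-self-concordant barrier. All prices are assumed to lie in a known subspace of dimension $d\le n$. We construct a rule that generates at most $10d$ interior columns from the current master solution and its price alone. Started at the analytic centre, and with the ordinary master solved exactly, the method finds an iterate whose gap is at most $\varepsilon$ times the initial gap within $O(\nu d\ln(2/\varepsilon))$ iterations. No smoothness or strong monotonicity is needed, and any earlier batches of columns may be dropped at any time. For convex programs, two columns per iteration and $O(d)$ stored columns reduce the objective error by the factor $\varepsilon$ in $O(\nu d^2\ln(2/\varepsilon))$ iterations. This covers Dantzig–Wolfe decomposition with nonlinear pricing and an unstabilized master. In contrast, a deterministic memoryless rule that generates polynomially many columns and reaches the apex of a circular cone when minimizing height can be kept from optimality for exponentially many iterations, given unfavourable choices among optimal prices. The constants in the upper bounds are absolute but very large.

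**Keywords** Column generation · Simplicial decomposition · Dantzig–Wolfe decomposition · Variational inequality problems · Column dropping · Self-concordant barriers

**Mathematics Subject Classification** Primary 90C25 · Secondary 90C33 · 90C60

## 1 Introduction

We first state the problem and the standing assumptions, and then describe the questions that motivate the paper.

### 1.1 Statement of the problem

Let $X\subset\mathbb{R}^n$ be compact and convex with non-empty interior, and let $F$ be a point-to-set mapping from $X$ to $\mathbb{R}^n$. For a non-empty, compact and convex set $\widehat X\subseteq X$, consider the problem to

$$\text{find } x\in\widehat X \text{ and } g\in F(x) \text{ such that } g^{\mathrm T}(y-x)\ge 0,\quad \forall y\in\widehat X. \qquad [P(\widehat X)]$$

We wish to solve $P(X)$. When $\widehat X$ is the convex hull of finitely many points, called *columns*, $P(\widehat X)$ is a *master problem* and $g$ is its *price*.

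**Assumption 1** (*monotonicity and solvability*). Whenever $g\in F(x)$ and $g'\in F(x')$, we have $(g-g')^{\mathrm T}(x-x')\ge0$. Every problem $P(\widehat X)$ has a solution.

**Assumption 2** (*price space*). All values of $F$ lie in a known subspace $W$ of dimension $d\ge1$.

**Assumption 3** (*barrier*). A $\nu$-self-concordant barrier $B$ for $X$ is given, with $\nu\ge1$. Its minimizer $x^0$, the analytic centre, is known, and $B(x^0)=0$.

One may always take $W=\mathbb{R}^n$. For a polytope, $\nu$ can be taken as the number of defining inequalities, and every convex body has a barrier with $\nu=O(n)$ (Nesterov and Nemirovskii 1994).

The quality of a pair $(x,g)$ with $g\in F(x)$ is measured by its *gap*, $\max_{y\in X}g^{\mathrm T}(x-y)$. The following instances satisfy Assumption 1.

*Example 1* (convex programming). Let $F=\partial f$, where $f:\mathbb{R}^n\to\mathbb{R}$ is convex. The master minimizes $f$ over $\widehat X$, and the gap bounds $f(x)-f^*$, where $f^*=\min_X f$.

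*Example 2* (variational inequality problem). Let $F$ be single-valued, continuous and monotone. The gap is then the primal gap function.

*Example 3* (saddle-point problem). Let $X=X_1\times X_2$ and $F=\partial_1L\times\partial_2(-L)$, where $L$ is finite and convex–concave on the whole space. The gap bounds $\max_{y_2\in X_2}L(x_1,y_2)-\min_{y_1\in X_1}L(y_1,x_2)$.

A column generation method produces sets $X^k$ and solutions $(x^k,g^k)$ of $P(X^k)$. We denote the *reduced cost* and the gap by

$$\ell_k(y):=(g^k)^{\mathrm T}(y-x^k),\qquad \psi_k:=\max_{y\in X}\,\{-\ell_k(y)\}.$$

Master optimality and monotonicity then read

$$\ell_k\ge0\ \text{ on } X^k,\qquad \ell_k(x^j)+\ell_j(x^k)\le0\quad\text{for all } j,k. \tag{1}$$

A rule for generating columns is *memoryless* if the only information it uses about $F$ and the run is $W$, the current pair $(x^k,g^k)$, and possibly the counter $k$. The rules constructed below do not use $k$.

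### 1.2 Background and motivation

Larsson et al. (2015) placed simplicial decomposition (von Hohenbalken 1977) and the method of Dantzig and Wolfe (1960) within one generic principle. Its master is the original problem on a smaller set, and its column generation problem is determined by the current iterate. They proved asymptotic convergence, and their work leaves two questions.

The first is whether nonlinear column generation can be provably efficient. This hope motivated their principle, and they suggest nonlinear pricing as a cure for the slowness of Dantzig–Wolfe decomposition. Kim and Nazareth (1991) had earlier advocated interior columns for the same purpose. With linear pricing, exponentially many iterations may be needed, as Nemirovski's example for Kelley's method shows (Nesterov 2004, Sect. 3.3.2). Zhang and Sandholm (2024) give exponential lower bounds for a related method in games.

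The established remedies act on the master. One may use central instead of optimal prices (Goffin et al. 1993; Gondzio et al. 2016). Polynomial bounds are known when the master is replaced by a cutting-plane method (Nemirovski et al. 2010), or by Newton's method on a barrier-smoothed dual (Necoara and Suykens 2009). These methods maintain a localization set or a path parameter. We know of no polynomial bound for general convex programs, let alone variational inequalities, with the ordinary master and a memoryless rule.

The second question concerns column dropping. The dropping theorem of Larsson et al. needs a merit function that is independent of the restricted set. They observe in their Remark 6 that their merit functions for variational inequality and saddle-point problems lack this property, and that further conditions on the generated columns may be required. They also leave general dropping rules for Dantzig–Wolfe decomposition open. The scheme of Lawphongpanich and Hearn (1984) permits dropping only finitely often. Luna et al. (2014) prove asymptotic convergence for a broad class of decomposition methods for variational inequalities. The recent results of Hough (2026) and Harks (2026) concern Frank–Wolfe iterations with prescribed steps, which have no master problem.

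### 1.3 Preview

We answer both questions under Assumptions 1–3, for exactly solved masters. Section 2 constructs the column generation rule, and Sect. 3 proves the bound $O(\nu d\ln(2/\varepsilon))$ for the best iterate, with arbitrary dropping of earlier batches of columns.

The main idea is to generate columns that are deliberately only slightly attractive. They form a polytope that is wide across the current price direction but shallow along it. By (1), the next price is then tightly constrained by the current one, so the price carries the information that would otherwise have to be stored. We combine this with the classical path-following principle of approaching the boundary only from well-centred points.

Section 4 reduces the number of new columns to two for convex programs. Section 5 gives the exponential lower bound for rules that reach the apex of a cone, and Sect. 6 describes instances.

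## 2 Construction of the column generation rule

### 2.1 Properties of the barrier

For $x\in\operatorname{int}X$, let $b_x=\nabla B(x)$ and $\|h\|_x^2=h^{\mathrm T}\nabla^2B(x)h$. Let $\omega(\rho)=\rho-\ln(1+\rho)$. We use the following standard facts (Nesterov 2004, Sects. 4.1–4.2), in which $x\in\operatorname{int}X$ and $\rho=\|y-x\|_x$. If $y\in\operatorname{int}X$, then

$$B(y)\ge B(x)+b_x^{\mathrm T}(y-x)+\omega(\rho),\qquad \|y-x\|_y\ge\frac{\rho}{1+\rho}. \tag{2}$$

If $\rho<1$, then $y\in\operatorname{int}X$ and, for all $h$,

$$\bigl|\,\|h\|_y-\|h\|_x\bigr|\le\frac{\rho}{1-\rho}\|h\|_x,\qquad |(b_y-b_x)^{\mathrm T}h|\le\frac{\rho}{1-\rho}\|h\|_x. \tag{3}$$

If $\rho\le1/2$, then

$$B(y)\le B(x)+b_x^{\mathrm T}(y-x)+\rho^2. \tag{4}$$

Finally, for all $h$, all $y\in X$ and all $\alpha\in(0,1]$,

$$|b_x^{\mathrm T}h|\le\sqrt\nu\,\|h\|_x,\qquad B(\alpha x+(1-\alpha)y)\le B(x)+\nu\ln(1/\alpha). \tag{5}$$

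We mostly work with the Euclidean norm

$$|h|_x^2:=h^{\mathrm T}Q_xh=\|h\|_x^2+(b_x^{\mathrm T}h)^2,\qquad Q_x:=\nabla^2B(x)+b_xb_x^{\mathrm T},$$

and its dual norm $|\cdot|_x^*$. Note that $|b_x|_x^*\le1$. Throughout, we fix

$$\theta=1/100,\qquad \delta=1/2000.$$

**Lemma 1** (size of the admissible set). *If $x\in\operatorname{int}X$ and $y\in X$, then $|y-x|_x\le\exp(2B(x)+4\nu)$.*

*Proof* Let $h=(y-x)/2$, $\rho=\|h\|_x$ and $\phi(u)=B(x+uh)\ge0$. By (2), $\phi''(u)\ge\rho^2/(1+u\rho)^2$ on $[0,1]$. Using (5), and then keeping only the part of the integral over $[0,1/2]$, we obtain

$$2B(x)+\nu\ln2\ge\phi(0)+\phi(1)-2\phi(\tfrac12)=\int_0^1\min\{u,1-u\}\phi''(u)\,du\ge\ln(1+\rho/2)-1.$$

Hence $|y-x|_x\le2\rho\sqrt{1+\nu}\le4e\sqrt{1+\nu}\,2^\nu e^{2B(x)}\le e^{2B(x)+4\nu}$. □

For $x,z\in\operatorname{int}X$, we say that $x$ is *close to* $z$ if

$$b_z^{\mathrm T}(x-z)\ge-\delta\qquad\text{and}\qquad B(x)\le B(z)+4\delta.$$

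**Lemma 2** (localization). *If $x$ is close to $z$, then $|x-z|_z\le1/10$, and $\frac45|h|_z\le|h|_x\le\frac65|h|_z$ for all $h$.*

*Proof* By (2), $|b_z^{\mathrm T}(x-z)|\le4\delta$ and $\omega(\|x-z\|_z)\le5\delta<\omega(0.08)$. This gives the first claim. By (3), the vectors $(\|h\|_x,b_x^{\mathrm T}h)$ and $(\|h\|_z,b_z^{\mathrm T}h)$ differ by at most $\|h\|_z/9$ in each coordinate. Their lengths therefore differ by at most $|h|_z/5$. □

A pair $(x,g)$, with $x\in\operatorname{int}X$ and $g\ne0$, is called *off-centre* if the barrier and the price have a common descent direction $h$, in the sense that

$$|h|_x\le1,\qquad b_x^{\mathrm T}h\le-\theta,\qquad g^{\mathrm T}h\le-\theta|g|_x^*. \tag{6}$$

Otherwise it is called *centred*. This definition does not require that $g\in F(x)$.

**Lemma 3** (centred pairs). *Let $(x,g)$ be centred and let $|p|_x\le10^{-5}$. Then $B(x+p)\le B(y)+\delta$ for every $y\in\operatorname{int}X$ with $g^{\mathrm T}(y-x)\le0$.*

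*Proof* Scale $g$ so that $|g|_x^*=1$. By the minimax theorem, there is an $\alpha\in[0,1]$ with $|\alpha b_x+(1-\alpha)g|_x^*<\theta$. Since $|b_x|_x^*\le1$, we have $\alpha>(1-\theta)/2$.

Let $h=y-x$ and $\rho=\|h\|_x$. Then $\alpha b_x^{\mathrm T}h\ge-\theta|h|_x\ge-\theta(\rho+|b_x^{\mathrm T}h|)$, which implies $b_x^{\mathrm T}h\ge-3\theta\rho$. By (2),

$$B(y)-B(x)\ge\omega(\rho)-3\theta\rho\ge3\theta+\ln(1-3\theta)\ge-0.92\,\delta.$$

By (4), $B(x+p)-B(x)\le2\cdot10^{-5}\le0.08\,\delta$. □

### 2.2 The rule

Define the parameters

$$\mu=\frac{\theta^2}{8},\qquad K=\frac1\mu\ln\frac{16}{\theta^3},\qquad \sigma=\frac{\theta\mu^2}{3d},\qquad s=\frac{\sigma e^{-2K}}4,\qquad \eta=\frac{\theta s}{2}.$$

Thus $\mu$ and $K$ are absolute constants, while $\sigma$, $s$ and $\eta$ are absolute constants divided by $d$.

Let $x\in\operatorname{int}X$ and $g\in W\setminus\{0\}$, and put $t=s|g|_x^*$. The subspace $S=Q_x^{-1}(W+\mathbb{R}b_x)$ has dimension at most $d+1$. Let $\pi$ be the $Q_x$-orthogonal projection onto $S$. Replacing $h$ by $\pi h$ does not increase $|h|_x$, and it changes neither $b_x^{\mathrm T}h$ nor $\tilde g^{\mathrm T}h$ for any $\tilde g\in W$.

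Choose, by any fixed convention, a $Q_x$-orthonormal basis $e_1,e_2,\ldots$ of $S$ such that

$$e_1=-Q_x^{-1}b_x/|b_x|_x^*\ \text{ if } b_x\ne0,\qquad Q_x^{-1}g\in\operatorname{span}\{e_1,e_2\}.$$

Write $p=\sum_ip_ie_i$ for $p\in S$, reading absent coordinates as zero. Then $b_x^{\mathrm T}p=-|b_x|_x^*\,p_1$.

The rule returns a polytope $Y(x,g)$, which we call a *batch*. Its vertices are the new columns. If $(x,g)$ is centred, then

$$Y(x,g):=x+\Bigl\{p\in S\Bigm| |p_1|\le\sigma,\ |p_2|\le\sigma,\ \sum_{i\ge3}|p_i|\le\sqrt d\,\sigma,\ g^{\mathrm T}p\ge-t\Bigr\}.$$

If $(x,g)$ is off-centre, then $Y(x,g):=\operatorname{conv}\bigl((x+\Pi)\cup\{x-\eta e_1\}\bigr)$, where

$$\Pi:=\Bigl\{p\in S\Bigm| 0\le p_1\le\sigma,\ |p_2|\le\frac{p_1}\mu,\ \sum_{i\ge3}|p_i|\le\frac{\sqrt d\,p_1}\mu,\ g^{\mathrm T}p\ge-t\Bigr\}.$$

We call $x+\Pi$ the *body* and $x-\eta e_1$ the *tip* of an off-centre batch. The tip is its only column that raises the barrier. It is needed to keep the next price bounded.

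**Lemma 4** (properties of a batch). *Let $Y=Y(x,g)$.*

(a) *The set $Y$ contains $x$ and has at most $10d$ vertices. Every $y\in Y$ satisfies $|y-x|_x\le10^{-5}$ and $g^{\mathrm T}(y-x)\ge-t$.*

(b) *Let $|h|_x\le1$, $0\le\alpha\le\sigma$ and $\alpha g^{\mathrm T}h\ge-t$. Then $x+\alpha\pi h\in Y$ in each of the following cases: $(x,g)$ is centred; $b_x^{\mathrm T}h\le-\mu$; $\alpha\le\eta/4$.*

(c) *Let $(x,g)$ be off-centre. Then $B\le B(x)$ on the body. If $\tilde g\in W\setminus\{0\}$ and the tip minimizes $\tilde g^{\mathrm T}y$ over $Y$, then $(x,\tilde g)$ is centred.*

*Proof* (a) Both a centred batch and a body project onto a polygon with at most five vertices in the coordinates $(p_1,p_2)$. The fibres are cross-polytopes whose radii are affine on the polygon. The set is therefore the convex hull of the fibres over those vertices, each of which has at most $\max\{1,2(d-1)\}$ vertices. This gives the count, also when the tip is included.

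In a centred batch, $|p|_x^2\le3d\sigma^2$. For $p\in\Pi$,

$$|p|_x^2\le3dp_1^2/\mu^2\le\theta p_1\le\theta\sigma. \tag{7}$$

The tip is at distance $\eta\le s$ from $x$. The remaining claims follow.

(b) The centred case is immediate, so let the pair be off-centre. If $b_x^{\mathrm T}h\le-\mu$, then $(\pi h)_1\ge\mu$. Since $|\pi h|_x\le1$, we get $\alpha\pi h\in\Pi$.

If $\alpha\le\eta/4$, put $q=\eta e_1+2\alpha\pi h$. Then $|q-\eta e_1|_x\le\eta/2$, so $q_1\ge\eta/2$ and $|q|_x\le3\eta/2\le s$. It follows that $q\in\Pi$. The point $x+\alpha\pi h$ is the midpoint of $x+q$ and the tip.

(c) By (6), $|b_x|_x^*\ge\theta$. Thus (4) and (7) give $B(x+p)\le B(x)$ for $p\in\Pi$.

Suppose that $(x,\tilde g)$ is off-centre, with a direction $h$ as in (6). Since $sg^{\mathrm T}h\ge-t$ and $\theta\ge\mu$, part (b) gives $x+s\pi h\in Y$. However,

$$\tilde g^{\mathrm T}(s\pi h)\le-\theta s|\tilde g|_x^*<-\eta|\tilde g|_x^*\le\tilde g^{\mathrm T}(-\eta e_1),$$

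so the tip is not a minimizer. □

## 3 Conceptual algorithm

### 3.1 The algorithm and its complexity

The algorithm is given in Table 1. It stores batches and single points.

**Table 1** Column generation algorithm with interior batches

| Step | Operation |
|---|---|
| 0 (*initiation*) | Store $x^0$, let $X^0=\{x^0\}$, choose $g^0\in F(x^0)$, and let $k=0$. |
| 1 (*termination check*) | If $g^k=0$, stop: the pair $(x^k,g^k)$ solves $P(X)$. |
| 2 (*column dropping*) | Optionally store finitely many points $y\in X^k$ with $\ell_k(y)=0$. Then delete any selection of the stored points and batches. |
| 3 (*column generation*) | Store the batch $Y(x^k,g^k)$. Let $X^{k+1}$ be the convex hull of everything stored. |
| 4 (*solution of restriction*) | Let $k:=k+1$, take any solution $(x^k,g^k)$ of $P(X^k)$, and go to Step 1. |

Step 2 includes keeping everything, keeping nothing, and keeping only the columns with positive weight. By Lemma 4(a), all the sets $X^k$ lie in $\operatorname{int}X$.

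In the next two lemmas, $k$ is an iteration with $g^k\ne0$. Define

$$G_k:=|g^k|_{x^k}^*,\qquad \beta_k:=\min\{B(y)\mid \ell_k(y)\le0\},\qquad \bar\beta_k:=\max_{j\le k}\beta_j.$$

The price $g^k$ assigns a positive reduced cost to every point with $B<\beta_k$. The iterates never go far beyond the levels that have been excluded in this way.

**Lemma 5** (barrier levels). *If $y\in X^k$ and $\ell_k(y)=0$, then $B(y)\le\bar\beta_k+\delta$. In particular, this holds for $y=x^k$. Moreover, $B\le\bar\beta_k+2\delta$ on $X^{k+1}$.*

*Proof* We prove the first claim by induction, the case $k=0$ being trivial. Since $\ell_k\ge0$ on $X^k$ and $B$ is convex, it suffices to consider points $y$ with $\ell_k(y)=0$ of the following four kinds, where $j<k$.

- A stored single point satisfies the bound by induction.
- A point of a centred batch $Y(x^j,g^j)$ satisfies $B(y)\le\beta_j+\delta$, by Lemma 3.
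- A point in the body of an off-centre batch $Y(x^j,g^j)$ satisfies $B(y)\le B(x^j)\le\bar\beta_j+\delta$.
- Let $y$ be the tip of a stored batch $Y(x^j,g^j)$. It minimizes $\ell_k$ over that batch, so $(x^j,g^k)$ is centred by Lemma 4(c). If $\hat y$ attains $\beta_k$, then $\ell_k(\hat y)\le0\le\ell_k(x^j)$, so $(g^k)^{\mathrm T}(\hat y-x^j)\le0$. Lemma 3 gives $B(y)\le\beta_k+\delta$.

The last claim follows because $B\le B(x^j)+\delta$ on $Y(x^j,g^j)$, by (4) and Lemma 4(a). □

Progress is measured by a weighted local gap, which is used only in the analysis. Given $z\in\operatorname{int}X$, let

$$U:=\{y\mid |y-z|_z\le\tfrac12\},\qquad w(y):=e^{-K(B(y)-B(z))},\qquad \Phi_k:=\max_{y\in U}\,\{-w(y)\ell_k(y)\}.$$

By (2) and (4), $e^{-K}\le w\le e^K$ on $U$. Put $\kappa=se^{-2K}$, so that $1/\kappa=O(d)$.

**Lemma 6** (contraction). *If $x^k$ is close to $z$, then*

$$\tfrac14e^{-K}G_k\le\Phi_k\le e^KG_k\qquad\text{and}\qquad\Phi_{k+1}\le(1-\kappa)\Phi_k.$$

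*Proof* Write $x=x^k$, $g=g^k$ and $t=sG_k$. By Lemma 2,

$$\{y\mid |y-x|_x\le\tfrac14\}\subseteq U\subseteq\{y\mid |y-x|_x\le1\},$$

which proves the bounds on $\Phi_k$.

Fix $y\in U$ and set $\alpha=tw(y)/\Phi_k$. The bounds just proved give $\kappa\le\alpha\le4se^{2K}=\sigma$. The definition of $\Phi_k$ gives $\alpha\ell_k(y)\ge-t$. We claim that

$$x+\alpha\pi(y-x)\in Y(x,g). \tag{8}$$

By Lemma 4(b), we need only consider an off-centre pair with $b_x^{\mathrm T}(y-x)>-\mu$. In this case $w(y)\le e^{K\mu}w(x)$, by convexity of $B$. Take $h$ as in (6) and put $y'=x+\theta h/2\in U$. Then $-\ell_k(y')\ge\theta^2G_k/2$, and (4) gives $B(y')\le B(x)-2\mu$. Hence

$$\Phi_k\ge\tfrac12\theta^2G_ke^{2K\mu}w(x),\qquad\text{and so}\qquad \alpha\le\frac{2s}{\theta^2}e^{-K\mu}=\frac\eta4.$$

The last case of Lemma 4(b) now proves (8).

All retained points have $\ell_k\ge0$, and the new batch has $\ell_k\ge-t$. By (1), therefore,

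$$\ell_{k+1}(x)\le-\ell_k(x^{k+1})\le t.$$

Evaluating $\ell_{k+1}$ at the point (8), which belongs to $X^{k+1}$, gives

$$0\le(1-\alpha)\ell_{k+1}(x)+\alpha\ell_{k+1}(y).$$

Consequently,

$$-w(y)\ell_{k+1}(y)\le(1-\alpha)\frac{tw(y)}\alpha=(1-\alpha)\Phi_k\le(1-\kappa)\Phi_k.$$

Maximizing over $y\in U$ completes the proof. □

**Theorem 1** (complexity of the conceptual algorithm). *There is an absolute constant $C$ with the following property. Under Assumptions 1–3, for every $\varepsilon\in(0,1]$ and every run of the algorithm in Table 1, there is an iteration*

$$k\le C\,\nu d\ln(2/\varepsilon)\qquad\text{with}\qquad\psi_k\le\varepsilon\psi_0.$$

*Proof* Suppose that $\psi_k>\varepsilon\psi_0$ for $k=0,\ldots,T$. All these prices are then non-zero. Put $\Lambda=\nu\ln(2/\varepsilon)$. We shall show that $T=O(d\Lambda)$.

*Division into stages.* We first show that $\beta_k\le\Lambda$ for $k\le T$. Let $\alpha=\varepsilon/2$. By (5), $B(\alpha x^0+(1-\alpha)y)\le\Lambda$ for all $y\in X$. If $\beta_k>\Lambda$, then $\ell_k$ is positive at all these points. Since $\ell_k(x^0)\le-\ell_0(x^k)\le\psi_0$, this would give $\psi_k\le\alpha\psi_0/(1-\alpha)\le\varepsilon\psi_0$, a contradiction.

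Start a first stage at iteration $0$, where $\beta_0=0$. If a stage starts at $j$, start the next one at the first $j'>j$ with $\beta_{j'}>\beta_j+\delta$. For the last stage, let $j'=T$. There are at most $1+\Lambda/\delta$ stages. In each of them $\bar\beta_j=\beta_j$, and Lemma 5 gives

$$B(x^j)\le\beta_j+\delta,\qquad B(x^k)\le\beta_j+3\delta\quad(j\le k\le j'). \tag{9}$$

*Localization within a stage.* We show that $x^j,\ldots,x^{j'}$ are all close to one point $z$. In the first stage, (9) shows that $z=x^0$ will do.

In a later stage, $\beta_j>\delta$. The problem defining $\beta_j$ then has a positive Lagrange multiplier, say $1/\tau$, and so

$$-\ell_j(y)\le\tau\,(B(y)-\beta_j),\qquad y\in\operatorname{int}X. \tag{10}$$

Let $(z,\bar g)$ solve the restriction of the problem to $\{y\mid B(y)\le\beta_j-\delta\}$. This set has the Slater point $x^0$. Hence $\bar g=-\bar\tau b_z$ for some $\bar\tau\ge0$, with $B(z)=\beta_j-\delta$ if $\bar\tau>0$. Monotonicity gives

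$$\ell_k(z)\le\bar\tau\,b_z^{\mathrm T}(x^k-z)\qquad\text{for all }k. \tag{11}$$

By (10), (11) and convexity,

$$\tau\delta\le\ell_j(z)\le\bar\tau\,(B(x^j)-B(z)).$$

Thus $\bar\tau>0$ and $B(z)=\beta_j-\delta$, and (9) yields $\tau\le2\bar\tau$.

Form the quantities $\Phi_k$ with this $z$. By (10),

$$\Phi_j\le\tau\max_{u\ge0}ue^{-Ku}\le\tau/K\le\delta\bar\tau.$$

Whenever $j\le k\le j'$ and $\Phi_k\le\delta\bar\tau$, we have $\ell_k(z)\ge-\delta\bar\tau$, since $w(z)=1$. Then (11) and (9) show that $x^k$ is close to $z$, and Lemma 6 gives $\Phi_{k+1}\le\Phi_k$. By induction, all of $x^j,\ldots,x^{j'}$ are close to $z$.

*Counting iterations.* In each stage, Lemma 6 now gives $G_{j'}\le4e^{2K}(1-\kappa)^{j'-j}G_j$. Further, $G_0\le\psi_0$, because $X$ contains the unit ball of $|\cdot|_{x^0}$ around $x^0$. Since $B(x^T)\le\Lambda+\delta$, Lemma 1 yields

$$\varepsilon\psi_0<\psi_T\le e^{2(\Lambda+\delta)+4\nu}G_T\le e^{2(\Lambda+\delta)+4\nu}\,(4e^{2K})^{1+\Lambda/\delta}\,e^{-\kappa T}\psi_0.$$

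Both $\nu$ and $\ln(1/\varepsilon)$ are $O(\Lambda)$. Taking logarithms therefore gives $\kappa T=O(\Lambda)$, and $1/\kappa=O(d)$. □

### 3.2 Remarks

*Remark 1* (column dropping). If everything is deleted in Step 2, then $x^{k+1}$ is obtained by solving the problem over $Y(x^k,g^k)$ alone. Every master then has at most $10d$ columns, and the method needs no information from before the current pair. The rule does not depend on $\varepsilon$.

*Remark 2* (best and last iterates). Theorem 1 concerns the best iterate, which can be recognized by one linear minimization over $X$ per iteration. We do not claim that the gaps decrease monotonically. For convex programs, $f(x^k)$ is non-increasing because $x^k\in X^{k+1}$, so the bound $f(x^k)-f^*\le\varepsilon\psi_0$ holds for all later iterates too.

*Remark 3* (contracted sets). Shrinking the admissible set towards the iterate is also the basis of the contracting-point methods for convex minimization of Doikov and Nesterov (2023). In Lemma 6, the contraction factor varies with the point $y$, and only a local set is contracted. This allows a polytope with few vertices to be used.

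## 4 A two-column version of the algorithm

### 4.1 Additional requirements

In this section, $F=\partial f$ as in Example 1. The inequality $\ell_k(x^j)\le f(x^j)-f(x^k)$ then allows the work of one batch to be spread over several iterations.

Put $N=25d$ and $r=10^{-6}/\sqrt d$. At a pair $(x,g)$ with $g\ne0$, generate the two columns $x+c\pm ra$, where:

- if $(x,g)$ or $(x,-g)$ is centred, then $c=0$ and $a$ minimizes $g^{\mathrm T}h$ subject to $|h|_x\le1$;
- otherwise, $c=(2r^2/\theta)e_1$ and $a$ minimizes $g^{\mathrm T}h$ subject to $|h|_x\le1$ and $b_x^{\mathrm T}h=0$.

In both cases,

$$g^{\mathrm T}a\le-\theta|g|_x^*. \tag{12}$$

To see this in the second case, let $h_+$ and $h_-$ satisfy (6) for $g$ and $-g$, respectively. Some convex combination $h$ of $h_+$ and $-h_-$ has $b_x^{\mathrm T}h=0$, and it satisfies $g^{\mathrm T}h\le-\theta|g|_x^*$. In the second case, (4) also gives

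$$B(x+c\pm ra)\le B(x)-2r^2+(r+200r^2)^2\le B(x). \tag{13}$$

Steps 2 and 3 of Table 1 are replaced by the following requirement.

**Assumption 4** (*retention*). The set $X^{k+1}$ is compact and convex, and lies in the convex hull of $X^k$ and the two new columns. It contains $x^0$, $x^k$, and the columns of the latest $N$ iterations, including the new ones.

Thus $50d+2$ stored points suffice, but more may be kept.

The next lemma is the determinant argument used to bound the eluder dimension of linear functions (Russo and Van Roy 2013).

**Lemma 7** (nearly triangular systems). *Let $u_i,v_i\in\mathbb{R}^d$, $i=1,\ldots,N$, satisfy $\|u_i\|_2=1$, $\|v_i\|_2\le2$ and $|u_i^{\mathrm T}v_i|\ge1/200$. Then $|u_i^{\mathrm T}v_j|>1/(1500\sqrt d)$ for some $j<i$.*

*Proof* Suppose not. Let $\gamma=1/80000$ and $M_i=\gamma I+\sum_{j<i}v_jv_j^{\mathrm T}$. Then $u_i^{\mathrm T}M_iu_i\le2\gamma=200^{-2}$, so $v_i^{\mathrm T}M_i^{-1}v_i\ge1$ by the Cauchy–Schwarz inequality. Hence $\det M_{i+1}\ge2\det M_i$, and

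$$2^{25}\gamma\le(\det M_{N+1})^{1/d}\le\operatorname{tr}(M_{N+1})/d\le\gamma+100,$$

which is false. □

### 4.2 The two-column algorithm and its complexity

**Theorem 2** (complexity of the two-column algorithm). *There is an absolute constant $C$ with the following property. Let $F=\partial f$ for a convex function $f:\mathbb{R}^n\to\mathbb{R}$, let Assumptions 2–4 hold, and let $\varepsilon\in(0,1]$. Unless the two-column algorithm has already stopped at a minimizer,*

$$f(x^k)-f^*\le\varepsilon\,(f(x^0)-f^*)\qquad\text{for all }k\ge C\,\nu d^2\ln(2/\varepsilon).$$

*Proof* Write $f_k=f(x^k)$ and assume that $V=f_0-f^*>0$. The sequence $\{f_k\}$ is non-increasing. For $i\ge0$, let $z_i$ minimize $f$ subject to $B\le i\delta$, and put $\varphi_i=f(z_i)$. By convexity, the differences $\varphi_i-\varphi_{i+1}$ are non-negative and non-increasing. By (5), $\varphi_J\le f^*+\varepsilon V/2$ for $J=\lceil\nu\ln(2/\varepsilon)/\delta\rceil$.

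Each iteration with $f_k>f^*+\varepsilon V$ satisfies $\varphi_{i+1}<f_k\le\varphi_i$ for exactly one $i<J$. Assign it to *phase* $i$. Fix a non-empty phase, and put $z=z_i$ and $E_k=f_k-\varphi_{i+2}$.

*Localization within a phase.* For $k$ in this phase, $B\le(i+2)\delta$ on $X^k$. To see this, consider inductively the columns generated at an iteration $j<k$. If $(x^j,g^j)$ is centred, apply Lemma 3 with $y=z_{i+1}$, which is allowed since $f(z_{i+1})<f_j$. If $(x^j,-g^j)$ is centred, apply it with $y=x^0$, which is allowed since $x^0\in X^j$. Otherwise, use (13).

No point with $B<i\delta$ has $f\le\varphi_i$, since a small move from such a point towards $z_{i+1}$ would contradict the definition of $\varphi_i$. Thus $B(z)=i\delta$, and $z$ minimizes $B$ subject to $f\le\varphi_i$. It follows that $b_z^{\mathrm T}(y-z)\ge0$ whenever $f(y)\le\varphi_i$.

Hence $z_{i+2}$ and all iterates of the phase are close to $z$. In particular, by Lemma 2,

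$$E_k\le(g^k)^{\mathrm T}(x^k-z_{i+2})\le|g^k|_z^*. \tag{14}$$

*Progress within a phase.* Take $N$ consecutive iterations of the phase, with vectors $a^j$ and $c^j$ as in Sect. 4.1. Give $W$ the Euclidean norm $|\cdot|_z^*$. Let $u_k=g^k/|g^k|_z^*$, and let $v_j$ represent the functional $g\mapsto g^{\mathrm T}a^j$ on $W$. By (12) and Lemma 2, Lemma 7 applies. It gives $j<k$ among these iterations with

$$|(g^k)^{\mathrm T}a^j|\ge666\,r\,|g^k|_z^*.$$

Both columns $x^j+c^j\pm ra^j$ lie in $X^k$, and $|c^j|_z\le250r^2$. Therefore

$$r|(g^k)^{\mathrm T}a^j|\le\ell_k(x^j)+(g^k)^{\mathrm T}c^j\le f_j-f_k+250r^2|g^k|_z^*.$$

Together with (14), this gives $f_j-f_k\ge r^2E_k$. Thus any $N$ consecutive iterations of the phase divide $E_k$ by at least $1+r^2$.

*Counting iterations.* Let $\Delta_i=\max\{\varphi_i-\varphi_{i+1},\ \varepsilon V/(2J)\}$. In phase $i$, we have $\varphi_{i+1}-\varphi_{i+2}\le E_k\le2\Delta_i$. Also,

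$$\varepsilon V/2\le f_k-\varphi_J=(f_k-\varphi_{i+1})+\sum_{l=i+1}^{J-1}(\varphi_l-\varphi_{l+1})\le JE_k.$$

Hence $E_k\ge\Delta_{i+1}$, and the phase has at most

$$N\Bigl(1+\frac{\ln(2\Delta_i/\Delta_{i+1})}{\ln(1+r^2)}\Bigr)$$

iterations. The numerators sum over $i<J$ to at most $J\ln2+\ln(2J/\varepsilon)=O(J)$. The total number of iterations is thus $O(NJ/r^2)=O(\nu d^2\ln(2/\varepsilon))$. □

## 5 A lower bound for rules that reach the boundary

The rules above never generate a boundary point, so they do not even minimize a non-constant linear function in finitely many iterations. We now show what the opposite behaviour costs a memoryless rule. Let

$$X=\{(u,v)\in\mathbb{R}^n\times\mathbb{R}\mid\|u\|_2\le v\le1\},\qquad W=\mathbb{R}^{n+1}.$$

The barrier $-\ln(v^2-\|u\|_2^2)-\ln(1-v)$ has $\nu=3$ and centre $x^0=(0,2/3)$. All runs in this section start at $x^0$ and retain every column.

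**Theorem 3** (exponential stalling). *Consider a deterministic memoryless rule that generates at most $q$ columns per iteration. Suppose that some run on the objective $v$ reaches the apex $0$, and let $\bar v>0$ be the last positive objective value of that run. Then there are a piecewise linear, convex, 1-Lipschitz function $f$ and a run of the rule on $f$ such that*

$$f(x^k)-f^*\ge\bar v/66\qquad\text{for all }k<e^{n/576}/\sqrt{3q}.$$

*Proof* Let $k_0\ge1$ be the first iteration at the apex, and let $T$ be the largest integer below the stated bound. If $T<k_0$, take $f=v$. Assume therefore that $T\ge k_0$.

Choose $\xi$ uniformly from $\{\pm n^{-1/2}\}^n$. For $k=k_0,\ldots,T$, obtain $\xi^k$ from $\xi$ by changing each sign independently with probability $1/4$. Follow the given run before $k_0$. From then on, present the rule with

$$x^k=0,\qquad g^k=\tfrac38\,(-\xi^k,\tfrac13).$$

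A column $(u,v)$ generated at an iteration $j\ge k_0$ is a function of $\xi^j$ alone. For $k>j$, conditionally on $\xi^j$, the coordinates of $\xi^k$ are independent with mean vector $\xi^j/4$. Since $\|u\|_2\le v$, Hoeffding's (1963) inequality gives

$$\Pr\bigl[(\xi^k)^{\mathrm T}u>v/3\bigr]\le e^{-n/288}.$$

The same bound holds for $x^0$ and the columns generated before $k_0$, which are deterministic. It also holds for the event $(\xi^k)^{\mathrm T}\xi<5/12$, since this inner product has mean $1/2$.

There are at most $\sum_{k=1}^T(qk+2)\le3qT^2<e^{n/288}$ such events. Fix an outcome in which none occurs. Then, for $k_0\le k\le T$,

$$(g^k)^{\mathrm T}y\ge0\quad(y\in X^k),\qquad (g^k)^{\mathrm T}(\xi,1)\le-1/32. \tag{15}$$

Define

$$f(u,v):=\max\Bigl\{v,\ \frac{\bar v}2+\max_{k_0\le k\le T}(g^k)^{\mathrm T}(u,v)\Bigr\}.$$

On $X$ we have $(g^k)^{\mathrm T}(u,v)\le v/2$. The iterates before $k_0$ have $v\ge\bar v$, so the piece $v$ is active there, and these iterations are valid for $f$. For $k_0\le k\le T$, we have $g^k\in\partial f(0)$, and (15) shows that $(0,g^k)$ solves the master. Thus $f(x^k)\ge\bar v/2$ for all $k\le T$.

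At the point $(16\bar v/33)(\xi,1)\in X$, however, (15) gives $f\le16\bar v/33=\bar v/2-\bar v/66$. □

*Remark 4* (scope of the lower bound). Linear pricing reaches the apex in one iteration. So do gradient projection columns prolonged to the boundary, as in Larsson et al. (2015, Sect. 3.2.3). For both rules the error can remain at least $1/99$ for exponentially many iterations. On the same set, Theorem 2 gives $O(n^2\ln(2/\varepsilon))$ iterations for every convex objective. Theorem 3 uses unfavourable choices among optimal prices, whereas Theorems 1 and 2 hold for all such choices.

## 6 Instances of the principle

### 6.1 Dantzig–Wolfe decomposition with nonlinear pricing

Consider the feasible linear program

$$\min_{x\in X}\,\{c^{\mathrm T}x\mid Ax=b\},$$

where $A$ has $m$ rows and $X$ is a full-dimensional polytope defined by $\nu$ inequalities. Let $u^*$ be an optimal multiplier for the equations, take $M\ge\|u^*\|_\infty+1$, and put

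$$f(x)=c^{\mathrm T}x+M\|Ax-b\|_1.$$

Minimizing $f$ over the convex hull of the stored columns is the ordinary Dantzig–Wolfe master, with one convexity row and artificial variables of cost $M$. Every optimal dual vector $u^k$ supplies a valid price $g^k=c-A^{\mathrm T}u^k$. We may therefore take $d\le m+1$.

By Theorem 2, the relative error in $f$ is at most $\varepsilon$ after $O(\nu m^2\ln(2/\varepsilon))$ master problems. Each needs at most $50m+52$ columns besides the artificial ones. The error $f(x)-f^*$ bounds both $\|Ax-b\|_1$ and the excess cost. For a prescribed absolute accuracy, $M$ enters the iteration bound only logarithmically. No restriction is placed on the oscillation of the dual solutions.

If $X$ is a Cartesian product, then $\nabla^2B$ is block diagonal and $Q_x$ differs from it by a matrix of rank one. Pricing then requires one linear system per block, with two right-hand sides, and a few scalar sums over the blocks.

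### 6.2 Simplicial decomposition for non-smooth optimization

Theorem 2 applies to every finite convex function, with $d=n$. The price is any subgradient that certifies optimality in the master, as in Larsson et al. (2015, Sect. 6.2.2). This gives a linearly convergent version of their non-smooth method with bounded storage. If $f(x)=\tilde f(Ax)+c^{\mathrm T}x$ with $\tilde f$ finite and convex, one may take $d\le\operatorname{rank}A+1$.

### 6.3 Variational inequality and saddle-point problems

Theorem 1 applies to Examples 2 and 3 with $d=n$. It gives an iterate of relative gap $\varepsilon$ after $O(\nu n\ln(2/\varepsilon))$ masters, each of which needs at most $10n$ columns. The bound involves no Lipschitz constant or monotonicity modulus. In the saddle-point case, the columns are primal–dual pairs, and the master is the variational inequality over their convex hull.

## 7 Concluding remarks

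For monotone problems over a set with a self-concordant barrier, the generic column generation principle has realizations with polynomial iteration bounds and bounded storage. The master needs no stabilization, the column generation rule needs no memory, and column dropping needs no set-independent merit function.

The bounds count exactly solved master problems and say nothing about bit complexity. The constants were chosen to keep the proofs short, and the one in Theorem 1 is astronomically large, so the rules are not proposed as practical algorithms in their present form. The need for a computable barrier also excludes most integer programming applications, where only linear optimization over $X$ is available.

It remains open whether practical constants can be obtained, whether inexact or disaggregated masters can be allowed, and whether a fixed number of columns per iteration suffices for all monotone variational inequalities.

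## References

Dantzig GB, Wolfe P (1960) Decomposition principle for linear programs. Oper Res 8:101–111

Doikov N, Nesterov Y (2023) Affine-invariant contracting-point methods for convex optimization. Math Program 198:115–137

Goffin J-L, Haurie A, Vial J-P, Zhu DL (1993) Using central prices in the decomposition of linear programs. Eur J Oper Res 64:393–409

Gondzio J, González-Brevis P, Munari P (2016) Large-scale optimization with the primal-dual column generation method. Math Program Comput 8:47–82

Harks T (2026) Last-iterate convergence of Frank–Wolfe for nonlinear variational inequalities on polytopes. arXiv:2610.17127

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58:13–30

Hough M (2026) Convergence of the Frank–Wolfe algorithm for monotone variational inequalities. arXiv:2603.12104

Kim K, Nazareth JL (1991) The decomposition principle and algorithms for linear programming. Linear Algebra Appl 152:119–133

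Larsson T, Migdalas A, Patriksson M (2015) A generic column generation principle: derivation and convergence analysis. Oper Res Int J 15:163–198

Lawphongpanich S, Hearn DW (1984) Simplicial decomposition of the asymmetric traffic assignment problem. Transp Res B Methodol 18:123–133

Luna JP, Sagastizábal C, Solodov M (2014) A class of Dantzig–Wolfe type decomposition methods for variational inequality problems. Math Program 143:177–209

Necoara I, Suykens JAK (2009) Interior-point Lagrangian decomposition method for separable convex optimization. J Optim Theory Appl 143:567–588

Nemirovski A, Onn S, Rothblum UG (2010) Accuracy certificates for computational problems with convex structure. Math Oper Res 35:52–78

Nesterov Y (2004) Introductory lectures on convex optimization: a basic course. Kluwer, Boston

Nesterov Y, Nemirovskii A (1994) Interior-point polynomial algorithms in convex programming. SIAM, Philadelphia

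Russo D, Van Roy B (2013) Eluder dimension and the sample complexity of optimistic exploration. In: Advances in neural information processing systems 26

von Hohenbalken B (1977) Simplicial decomposition in nonlinear programming algorithms. Math Program 13:49–68

Zhang BH, Sandholm T (2024) Exponential lower bounds on the double oracle algorithm in zero-sum games. In: Proceedings of the international joint conference on artificial intelligence, pp 3032–3039
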